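\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx,cite}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Juggling a Stick Along Any Path Above an Impulse Threshold:\\ Global Tracking and Exact Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A slender stick is juggled in three-dimensional space by impulses normal to its axis, applied at prescribed instants at least $\delta$ apart. Existing controllers for this system act near rotationally symmetric motions. We show that the center-of-mass can follow any piecewise ballistic path, periodic or not, whose impulses have magnitude at least $12I_0$. Here $I_0$ is the impulse that, applied at the tip, turns a resting stick through half a revolution in time $\delta$. A state feedback with three waypoints of preview gives exact tracking from the third hit onward, from every initial state. All hits lie on the stick, and the angular speed stays below $7\pi/\delta$. If the whole path is known, impulses of magnitude at least $I_0$ suffice for a tracking motion to exist, and this motion can be taken periodic when the path is periodic. Below $I_0/4$, some paths cannot be juggled. Finally, four hits at any four prescribed instants connect any two states of the stick, and three do not. The results on the number of hits allow impulses of any size, including downward ones.
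\end{abstract}

\section*{Nomenclature}
\begin{tabularx}{\textwidth}{lX}
$g$, $\vec e_z$ & acceleration due to gravity; upward unit vector\\
$m$, $\ell$, $J$ & mass, length, and transverse moment of inertia of the stick\\
$\vec h$, $\vec v$ & position and velocity of the center-of-mass\\
$\vec u$ & unit vector along the stick\\
$\vec\omega$, $\omega$ & angular velocity $\vec u\times\dot{\vec u}$ and its magnitude\\
$\vec I$, $I$, $\vec f$ & impulse, its magnitude, and its direction\\
$r$ & signed distance from the center-of-mass to the point of application\\
$\vec w$ & the unit vector $\vec f\times\vec u$\\
$p$, $s$ & components of $\dot{\vec u}$ along $\vec w$ and $\vec f$\\
$t_k$, $\delta_k$, $\delta$ & instant of hit $k$; time of flight $t_{k+1}-t_k$; a lower bound for all $\delta_k$\\
$\kappa$, $I_0$ & the scales $\pi/\delta$ and $2\pi J/(\ell\delta)$\\
$[\,\cdot\,]^*$ & value on the desired path
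\end{tabularx}

\section{Introduction}\label{sec1}

Nonprehensile manipulation moves an object without grasping it, and allows a few inputs to govern many degrees-of-freedom \cite{LM,RLS}. In juggling, contact is reduced to isolated impacts. Two questions precede any control design: which motions can be produced, and from which initial states can they be reached?

For a point mass and freely chosen impulses, every sequence of waypoints can be followed. Work on ball juggling has therefore concentrated on the robot and the impact law \cite{BKK,BZ,STS}. Controllability by impacts has also been studied for planar disks \cite{LB,Spong}. A stick is harder to juggle, because a frictionless hit is normal to it. Each impulse requires a suitable orientation, and the moment used to obtain that orientation changes the spin for all later flights.

Open-loop stick juggling was considered by Schaal and Atkeson \cite{SA}. Kant and Mukherjee \cite{KM21,KM22} designed feedback for symmetric juggling in a plane. Khandelwal, Kant and Mukherjee \cite{KKM} introduced the three-dimensional model used here. They found a family of rotationally symmetric motions and stabilized them by linearizing a Poincar\'e map. The resulting guarantee is local, and convergence from a distant initial state was shown by simulation. Transitions within this family were treated in \cite{KKM2}. More recently, Khandelwal and Mukherjee \cite{DV1,DV2} obtained further planar motions from discrete virtual holonomic constraints. There, the induced zero dynamics is analyzed for particular constraints, and some choices do not give stable juggling \cite{DV2}. To our knowledge, neither tracking of general paths nor global controllability has been established in three dimensions.

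We address both questions for a slender stick that is hit at prescribed instants at least $\delta$ apart. The results are expressed in terms of $I_0=2\pi J/(\ell\delta)$.
\begin{itemize}
\item \emph{Existence} (Theorem \ref{thm1}). Every path of the center-of-mass whose impulses are at least $I_0$ belongs to a juggling motion. A periodic path belongs to a periodic motion. The threshold is optimal to within a factor of four (Proposition \ref{prop3}).
\item \emph{Global tracking} (Theorem \ref{thm2}, the main result). If the impulses of the path are at least $12I_0$, a state feedback with finite preview tracks it exactly from the third hit onward, from every initial state and with bounded spin. If the impulses of the path and the times of flight are also bounded above, small disturbances cause proportionally small tracking errors.
\item \emph{Exact controllability} (Theorem \ref{thm3}). Four hits at prescribed instants connect any two states, including orientation and spin. Three do not.
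\end{itemize}
The last two results place no upper bound on the impulses used. For the stick and the time of flight simulated in \cite{KKM}, Theorem \ref{thm2} covers every sequence of waypoints in a horizontal plane.

Theorem \ref{thm1} is a form of stable inversion \cite{DCP}. It is proved by minimizing an action, a method that is classical for billiards and twist maps \cite{Bir,ALD} and was applied to Whitney's inverted pendulum by Bolotin and Kozlov \cite{BK}. The minimizer depends on the entire future of the path, so Theorem \ref{thm2} needs a different idea. Once the path is imposed, no continuous input remains to regulate the spin. However, the stick can reach a suitable orientation for the next hit by flipping either forward or backward. We show that this binary choice is enough to keep the spin bounded for all time.

Section \ref{sec2} states the problem, and sections \ref{sec3} and \ref{sec4} derive the model. Existence and tracking are treated in section \ref{sec5}, and controllability in section \ref{sec6}. Section \ref{sec7} contains special cases and the lower bound on the threshold. Section \ref{sec8} concludes.

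\section{Problem Description}\label{sec2}

The stick is that of \cite{KKM}. It is slender, its center-of-mass is at its midpoint, and rotation about its own axis plays no role. In the Euler angles of \cite{KKM}, $\vec u=(\cos\alpha\sin\beta,\sin\alpha\sin\beta,\cos\beta)$. The state
\[
X=(\vec h,\vec v,\vec u,\vec\omega),\qquad |\vec u|=1,\quad \vec\omega\cdot\vec u=0,
\]
lies on a ten-dimensional manifold. A \emph{hit} is an impulse $\vec I$ applied at the point $\vec h+r\vec u$, subject to
\begin{equation}\label{hit}
\vec I\cdot\vec u=0,\qquad |r|\le \ell/2 .
\end{equation}
A hit thus has three inputs. A \emph{clock} is a sequence of instants $t_k$, $k\in\mathbb Z$, with $\delta_k=t_{k+1}-t_k\ge\delta>0$. A \emph{juggling motion} consists of free flights under gravity, separated by one hit at each $t_k$. Initial states are given at $t_1^-$. We set
\begin{equation}\label{scales}
\kappa\triangleq\frac{\pi}{\delta},\qquad I_0\triangleq\frac{2J\kappa}{\ell}.
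\end{equation}

A \emph{path} $\vec h^*(t)$ is obtained by joining waypoints $\vec h_k^*=\vec h^*(t_k)$ with free-fall arcs. Its impulses are
\begin{equation}\label{ref}
\vec I_k^*=m\left[\frac{\vec h_{k+1}^*-\vec h_k^*}{\delta_k}-\frac{\vec h_k^*-\vec h_{k-1}^*}{\delta_{k-1}}
+\frac g2(\delta_{k-1}+\delta_k)\,\vec e_z\right].
\end{equation}
The objective is to achieve $\vec h(t)=\vec h^*(t)$ while keeping $\omega$ bounded.

\begin{remark}
In \cite{KKM}, hits are triggered by the event $\beta=\beta^*$. Here they are triggered by the clock and may occur at any inclination. The event-triggered model is treated in Proposition \ref{prop2}. Unless stated otherwise, impulses may be large or point downward. Corollary \ref{cor1} shows how to avoid this at the cost of a longer transient.
\end{remark}

\section{System Dynamics}\label{sec3}

\subsection{Impulsive Dynamics}

A hit leaves $\vec h$ and $\vec u$ unchanged. The impulse-momentum relations give
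\begin{equation}\label{jump}
\vec v^+=\vec v^-+\vec I/m,\qquad \dot{\vec u}^+=\dot{\vec u}^-+r\vec I/J .
\end{equation}
Let $\vec I=I\vec f$ with $I>0$, and let $\vec w=\vec f\times\vec u$. The frame $(\vec u,\vec w,\vec f)$ is orthonormal and right-handed, and we write
\begin{equation}\label{ps}
\dot{\vec u}=p\,\vec w+s\,\vec f,\qquad \vec\omega=p\,\vec f-s\,\vec w .
\end{equation}
The hit preserves $p=\vec\omega\cdot\vec f$ and changes $s$ by $rI/J$. Consequently, a hit with a given impulse $\vec I\ne0$ can change $\vec\omega^-$ into $\vec\omega^+$ if and only if
\begin{equation}\label{join}
\vec I\cdot\vec u=0,\qquad (\vec\omega^+-\vec\omega^-)\cdot\vec I=0,\qquad
|\vec\omega^+-\vec\omega^-|\le\frac{\ell I}{2J}=\frac{\kappa I}{I_0}.
\end{equation}

\begin{remark}
Such a hit is produced by a frictionless handstick aligned with $\vec w$. Under Newton's impact law with coefficient of restitution $e$, the velocity of the handstick along $\vec f$ must be $\vec f\cdot(\vec v^-+r\dot{\vec u}^-)+I(1/m+r^2/J)/(1+e)$.
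\end{remark}

\subsection{Continuous-time Dynamics}

In flight, $\dot{\vec v}=-g\vec e_z$ and $\vec\omega$ is constant. The vector $\vec u$ moves uniformly on a great circle of the unit sphere:
\begin{equation}\label{flight}
\vec u(t_k+\tau)=\vec u(t_k)\cos\omega\tau+\dot{\vec u}(t_k^+)\,\frac{\sin\omega\tau}{\omega},\qquad 0\le\tau\le\delta_k .
\end{equation}
Quotients such as $\sin\omega\tau/\omega$ are understood as limits when the denominator vanishes.

\section{Hybrid Dynamic Model}\label{sec4}

\subsection{Translation}

Let $\vec x_k=\vec h(t_k)-\vec h_k^*$ and $\vec y_k=m[\vec v(t_k^-)-\dot{\vec h}^*(t_k^-)]$. The impulse that sends the center-of-mass to the next waypoint is
\begin{equation}\label{D}
\vec D_k\triangleq\vec I_k^*-\vec y_k-m\vec x_k/\delta_k .
\end{equation}
This is the usual dead-beat input for a point mass. If the impulse $\vec I=\vec D_k+\vec\Delta$ is applied at $t_k$, then
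\begin{equation}\label{err}
\vec x_{k+1}=\delta_k\vec\Delta/m,\qquad \vec y_{k+1}=\vec\Delta-m\vec x_k/\delta_k .
\end{equation}
If the dead-beat input is used from then on, the next two impulses are
\begin{equation}\label{DD}
\vec D_k'(\vec I)\triangleq\vec I_{k+1}^*+\frac{m\vec x_k}{\delta_k}-\Big(1+\frac{\delta_k}{\delta_{k+1}}\Big)\vec\Delta,\qquad
\vec D_k''(\vec I)\triangleq\vec I_{k+2}^*+\frac{\delta_k}{\delta_{k+1}}\vec\Delta .
\end{equation}

\subsection{Rotation}

Let $\vec u,\vec w,\vec f,p,s$ refer to the instant $t_k^+$, so that $\omega^2=p^2+s^2$. Let $\vec u'=\vec u(t_{k+1})$, and let $\vec f'$ be the direction of the next impulse. By \eqref{flight}, that impulse is normal to the stick if and only if
\begin{equation}\label{aim}
\vec f'\cdot\vec u'=(\vec f'\cdot\vec u)\cos\omega\delta_k+\vec f'\cdot(p\,\vec w+s\,\vec f)\,\frac{\sin\omega\delta_k}{\omega}=0 .
\end{equation}
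By \eqref{ps}, the value of $p$ at the next hit is
\begin{equation}\label{pnext}
p'=\vec\omega\cdot\vec f'=p\,(\vec f\cdot\vec f')-s\,(\vec w\cdot\vec f').
\end{equation}
When the impulses are prescribed, the only free input is $r$, or equivalently $s$, and it is needed to satisfy \eqref{aim}. The difficulty is to prevent $p$ from growing under \eqref{pnext}.

\section{Control Design for Juggling}\label{sec5}

\subsection{Existence of Juggling Motions}

\begin{theorem}\label{thm1}
Let a path have nonzero impulses, and let $\psi_k$ be the angle between $\vec I_k^*$ and $\vec I_{k+1}^*$. Suppose that
\begin{equation}\label{cond1}
|\vec I_k^*|\ge\frac{\pi J}{\ell}\left(\frac{\sin\psi_{k-1}}{\delta_{k-1}}+\frac{\sin\psi_k}{\delta_k}\right)\qquad\text{for all }k,
\end{equation}
which holds in particular if all $|\vec I_k^*|\ge I_0$. Then there is a juggling motion with $\vec h\equiv\vec h^*$ in which the stick turns through at most $\pi/2$ in each flight.

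If, in addition, $\delta_{k+N}=\delta_k$ and $\vec I_{k+N}^*=\vec R\,\vec I_k^*$ for all $k$, where $N\ge1$ and $\vec R$ is a rotation, the motion can be chosen so that $\vec u(t+T)=\sigma\vec R\,\vec u(t)$ for all $t$. Here $T=t_N-t_0$ and $\sigma\in\{1,-1\}$.
\end{theorem}

\begin{proof}
Let $\vec f_k$ be the direction of $\vec I_k^*$, and let $C_k$ be the great circle normal to $\vec f_k$. For points $\vec u_k\in C_k$, consider the action
\[
\mathcal S=\sum_k\frac{\theta_k^2}{2\delta_k},\qquad \theta_k=\arccos|\vec u_k\cdot\vec u_{k+1}|\in[0,\pi/2].
\]

In the symmetric case, minimize the sum over $0\le k<N$ on the torus $C_0\times\dots\times C_{N-1}$, with $\vec u_N=\vec R\vec u_0$. The action does not depend on the signs of the $\vec u_k$. Changing the signs of $\vec u_1,\dots,\vec u_N$ in turn, we obtain $\vec u_k\cdot\vec u_{k+1}\ge0$ and $\vec u_N=\sigma\vec R\vec u_0$. Extend the sequence by $\vec u_{k+N}=\sigma\vec R\vec u_k$.

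Keep $\sigma$ fixed and remove the absolute value from $\theta_k$. The new action is nowhere smaller than $\mathcal S$ and equals it at the minimizer. It is smooth nearby, because squared spherical distance is smooth away from antipodal pairs. The minimizer is therefore a critical point of the new action. Join $\vec u_k$ to $\vec u_{k+1}$ by uniform motion along the shorter arc in time $\delta_k$. The tangent to $C_k$ is $\vec w_k=\vec f_k\times\vec u_k$, so the first variation formula gives
\begin{equation}\label{EL}
[\dot{\vec u}(t_k^+)-\dot{\vec u}(t_k^-)]\cdot\vec w_k=0\qquad\text{for all }k.
\end{equation}

In the general case, minimize over $\vec u_{-n},\dots,\vec u_n$ and choose signs as above. This gives \eqref{EL} for $|k|<n$. By compactness and a diagonal argument, a subsequence of these minimizers converges for every $k$. The limit satisfies $\vec u_k\cdot\vec u_{k+1}\ge0$ and \eqref{EL} for all $k$.

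The first two conditions in \eqref{join} now hold at every hit. For the third, \eqref{flight} and $\vec f_k\cdot\vec u_k=0$ give
\begin{equation}\label{normal}
\vec f_k\cdot\dot{\vec u}(t_k^+)=\frac{\theta_k}{\delta_k\sin\theta_k}\,\vec f_k\cdot\vec u_{k+1}.
\end{equation}
Here $\theta_k/\sin\theta_k\le\pi/2$. Also $|\vec f_k\cdot\vec u_{k+1}|\le\sin\psi_k$, because $\vec u_{k+1}$ is normal to $\vec f_{k+1}$. The same estimate applies to the preceding flight. Hence
\[
|\vec\omega(t_k^+)-\vec\omega(t_k^-)|\le\frac\pi2\left(\frac{\sin\psi_{k-1}}{\delta_{k-1}}+\frac{\sin\psi_k}{\delta_k}\right)\le\frac{\ell|\vec I_k^*|}{2J}.\qedhere
\]
\end{proof}

For a periodic path, $\vec R$ is the identity. The stick then repeats its motion after one period, possibly with its ends exchanged.

\subsection{Choice of the Flip}

The next lemma solves \eqref{aim} and bounds \eqref{pnext} without any knowledge of later impulses.

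\begin{lemma}\label{lem1}
Let $|p|\le4.9\kappa$, and let $\vec f'$ be any unit vector. Then \eqref{aim} has a solution $s$ for which
\begin{equation}\label{bounds}
\kappa/4\le|s|\le4.87\kappa,\qquad \omega\le6.91\kappa,\qquad |p'|\le\max(|p|,|s|)\le4.9\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\sigma\in\{1,-1\}$ such that
\begin{equation}\label{sign}
\sigma\,p\,(\vec f\cdot\vec f')(\vec w\cdot\vec f')\ge0 .
\end{equation}
Let $\Omega=(p^2+\kappa^2/16)^{1/2}\le4.907\kappa$, and let $n$ be the least integer with $n\pi/\delta_k\ge\Omega$. Let $\omega$ range over $[n\pi/\delta_k,(n+1)\pi/\delta_k]$, and put $s=\sigma(\omega^2-p^2)^{1/2}$. At the two ends of this interval, $\vec f'\cdot\vec u'$ equals $(-1)^n\vec f'\cdot\vec u$ and $(-1)^{n+1}\vec f'\cdot\vec u$. It therefore vanishes somewhere in the interval.

Since $\pi/\delta_k\le\kappa$, this root satisfies $\Omega\le\omega\le\Omega+2\kappa\le6.91\kappa$. It follows that
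\[
\frac{\kappa^2}{16}\le s^2\le\frac{\kappa^2}{16}+4\kappa\Omega+4\kappa^2<23.7\kappa^2<(4.87\kappa)^2 .
\]
By \eqref{sign}, the numbers $p\,(\vec f\cdot\vec f')$ and $s\,(\vec w\cdot\vec f')$ do not have opposite signs. Their difference $p'$ is therefore no larger in magnitude than the larger of the two.
\end{proof}

The sign $\sigma$ is the direction of the flip, and the root can be found by bisection. We call an impulse $\vec I$ \emph{compatible} with the state just before a hit if
\begin{equation}\label{comp}
\vec I\cdot\vec u=0,\qquad |\vec I\cdot\vec\omega|\le4.9\kappa|\vec I|,\qquad |\vec I|\ge(4.87+\omega/\kappa)\,I_0 .
\end{equation}
Every sufficiently large impulse normal to both $\vec u$ and $\vec\omega$ is compatible. For a compatible impulse, the value $s$ of Lemma \ref{lem1} is produced by
\begin{equation}\label{r}
r=\frac{J\,(s-\vec f\cdot\dot{\vec u}^-)}{I},\qquad\text{and}\qquad
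|r|\le\frac{J(4.87\kappa+\omega^-)}{I}\le\frac{J\kappa}{I_0}=\frac\ell2 .
\end{equation}

\begin{proposition}\label{prop1}
Let $\vec I_1$ be compatible with the initial state, and let $\vec I_2,\vec I_3,\dots$ be arbitrary vectors of magnitude at least $11.8I_0$. Then there is a juggling motion with these impulses and with $\omega\le6.91\kappa$ after the first hit. Each $r_k$ depends only on the current state, $\delta_k$, $\vec I_k$, and the direction of $\vec I_{k+1}$.
\end{proposition}

\begin{proof}
Suppose that $\vec I_k$ is compatible. Use Lemma \ref{lem1} and \eqref{r}, with $\vec f'$ the direction of $\vec I_{k+1}$. Then $\vec I_{k+1}$ is compatible by \eqref{aim} and \eqref{bounds}, since $4.87+6.91<11.8$. The claim follows by induction.
\end{proof}

Thus, after one preparatory hit, any strategy for juggling a point mass can be carried out with a stick, provided that its impulses are large enough and are announced one hit ahead. The announcement is necessary, since an unannounced impulse could be parallel to the stick.

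\subsection{Global Tracking}

The feedback at $t_k^-$ is defined as follows. Let
\begin{equation}\label{A}
\mathcal A_k\triangleq\big\{\vec I \text{ compatible}:\ |\vec D_k'(\vec I)|\ge11.8I_0,\ \ |\vec D_k''(\vec I)|\ge11.9I_0\big\}.
\end{equation}
\begin{enumerate}
\item Choose $\vec I_k$ to be a point of $\mathcal A_k$ nearest to $\vec D_k$.
\item Choose $r_k$ by Lemma \ref{lem1} and \eqref{r}, with $\vec f'$ the direction of $\vec D_k'(\vec I_k)$.
\end{enumerate}
The set $\mathcal A_k$ is closed. By \eqref{DD}, it contains every sufficiently large impulse normal to $\vec u$ and $\vec\omega$. The feedback is therefore defined at every state, with ties broken arbitrarily. It uses no waypoint beyond $\vec h_{k+3}^*$.

\begin{theorem}\label{thm2}
Let a path satisfy $|\vec I_k^*|\ge12I_0$ for all $k$. For every initial state, the feedback has the following properties.
\begin{enumerate}
\item[(i)] Every hit satisfies \eqref{hit}, and $\omega<7\pi/\delta$ after every hit. This remains true under arbitrary disturbances between hits.
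\item[(ii)] Without disturbances, $\vec h(t)=\vec h^*(t)$ for all $t\ge t_3$. For almost every initial state, no control achieves this from $t_2$ onward.
\item[(iii)] Suppose that $\delta_k$ and $|\vec I_k^*|$ are bounded above. There are $\varepsilon_0,C>0$, which may depend on the initial state, with the following property. If each $X(t_{k+1}^-)$ differs by at most $\varepsilon\le\varepsilon_0$ from the state predicted at hit $k$, then $|\vec h(t_k)-\vec h_k^*|\le C\varepsilon$ for all $k\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{bounds} and \eqref{r}, because $\vec I_k$ is always compatible. For the other parts, write $\vec\Delta_k=\vec I_k-\vec D_k$.

(ii) For every $k\ge1$ we have $\vec D_{k+1}=\vec D_k'(\vec I_k)$. This impulse is compatible, as in the proof of Proposition \ref{prop1}. Moreover, \eqref{err} and \eqref{DD} give
\[
\vec D_{k+1}'(\vec D_{k+1})=\vec D_k''(\vec I_k),\qquad \vec D_{k+1}''(\vec D_{k+1})=\vec I_{k+3}^* .
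\]
These vectors have magnitudes at least $11.9I_0$ and $12I_0$. Hence $\vec D_{k+1}\in\mathcal A_{k+1}$ and $\vec\Delta_{k+1}=0$. By \eqref{err}, $\vec x_k=0$ for all $k\ge3$. Free-fall arcs with the same endpoints and duration coincide, which proves the first claim. Reaching $\vec h_2^*$ at $t_2$ requires $\vec I_1=\vec D_1$, and hence $\vec D_1\cdot\vec u(t_1)=0$. This fails for almost every initial state.

(iii) With disturbances, $\vec x_{k+1}=\delta_k\vec\Delta_k/m+O(\varepsilon)$. The quantities $\vec x_1$ and $|\vec\Delta_1|$ are fixed by the initial state. By \eqref{DD}, there is thus a constant $L$, independent of $k$, such that
\begin{equation}\label{L}
|\vec D_k'(\vec I_k)|\le L\qquad\text{whenever }\varepsilon\le1\text{ and }|\vec\Delta_j|\le1\text{ for }2\le j\le k .
\end{equation}
We show that $|\vec D_k'(\vec I_k)|\le L$ implies $|\vec\Delta_{k+1}|\le C_1\varepsilon$ for small $\varepsilon$. All constants below depend only on $L$, the parameters of the stick, and the bounds on $\delta_k$.

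In the predicted state at $t_{k+1}^-$, let $p'$ and $s'$ be the components \eqref{ps} relative to the planned direction $\vec f'$. We claim that
\begin{equation}\label{alt}
|p'|\le4.87\kappa\qquad\text{or}\qquad |s'|\ge\kappa/4 .
\end{equation}
Indeed, if $|p'|>4.87\kappa\ge|s|$, then $|p'|\le|p|$ by \eqref{bounds}. Since $p'^2+s'^2=p^2+s^2$, this gives $|s'|\ge|s|\ge\kappa/4$.

Now let $\vec u,\vec\omega$ be the actual values at $t_{k+1}^-$. Project $\vec f'$ onto the plane normal to $\vec u$ and normalize it. The resulting direction $\tilde{\vec f}$ satisfies $\tilde{\vec f}=\vec f'+O(\varepsilon)$ and $\vec\omega\cdot\tilde{\vec f}=p'+O(\varepsilon)$. In the first case of \eqref{alt}, $|\vec\omega\cdot\tilde{\vec f}|\le4.9\kappa$ for small $\varepsilon$. In the second case, $|\vec\omega\cdot\tilde{\vec f}|\le4.9\kappa+O(\varepsilon)$. Turning $\tilde{\vec f}$ about $\vec u$ changes $\vec\omega\cdot\tilde{\vec f}$ at an initial rate of magnitude at least $\kappa/4-O(\varepsilon)$, with second derivative at most $7\kappa$ in magnitude. A turn through an angle $O(\varepsilon)$ therefore restores $|\vec\omega\cdot\tilde{\vec f}|\le4.9\kappa$.

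Put $\tilde{\vec I}=|\vec D_k'(\vec I_k)|\,\tilde{\vec f}$. It is compatible for small $\varepsilon$, because $\omega\le6.91\kappa+\varepsilon$ and $4.87+6.91<11.8$. Also $\tilde{\vec I}=\vec D_{k+1}+O(\varepsilon)$, and so
\[
\vec D_{k+1}'(\tilde{\vec I})=\vec D_k''(\vec I_k)+O(\varepsilon),\qquad \vec D_{k+1}''(\tilde{\vec I})=\vec I_{k+3}^*+O(\varepsilon).
\]
The gaps between $11.8$, $11.9$ and $12$ now give $\tilde{\vec I}\in\mathcal A_{k+1}$. Since $\vec I_{k+1}$ is a nearest point, $|\vec\Delta_{k+1}|\le|\tilde{\vec I}-\vec D_{k+1}|\le C_1\varepsilon$.

Decrease $\varepsilon_0$ so that $\varepsilon_0\le1$ and $C_1\varepsilon_0\le1$. Induction using \eqref{L} gives $|\vec\Delta_k|\le C_1\varepsilon$ for all $k\ge2$. Hence $|\vec x_k|\le C\varepsilon$ for all $k\ge3$.
\end{proof}

Capture in three hits may need large corrections. These can be spread over more hits.

\begin{corollary}\label{cor1}
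Let $|\vec I_k^*|\ge12I_0$ for all $k$, let $\delta_k$ be bounded above, and let $\eta>0$. From every initial state, exact tracking can be reached in finitely many hits with $\vec I_1\cdot\vec e_z\ge0$, with $|\vec I_k-\vec I_k^*|\le\eta$ for all $k\ge2$, and with $\omega<7\pi/\delta$ after the first hit.
\end{corollary}

\begin{proof}
Compatibility is unaffected by reversing an impulse, so we may choose a compatible $\vec I_1$ with $\vec I_1\cdot\vec e_z\ge0$. Set $\vec I_k-\vec I_k^*$ equal to $\vec a$ for the next $N$ hits, to $\vec b$ for the following $N$, and to zero afterwards. Let $\tau_a$ and $\tau_b$ be the means of $t_k-t_2$ over the two groups. The tracking error vanishes after these hits if
\[
N(\vec a+\vec b)=-\vec y_2,\qquad N(\tau_a\vec a+\tau_b\vec b)=m\vec x_2 .
\]
Since $\tau_b-\tau_a\ge N\delta$ and $\tau_a,\tau_b=O(N)$, the solution satisfies $\vec a,\vec b=O(1/N)$. Take $N$ so large that $|\vec a|,|\vec b|\le\min(\eta,0.2I_0)$, and apply Proposition \ref{prop1}.
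\end{proof}

\section{Transfer Between Arbitrary States}\label{sec6}

The feedback of section \ref{sec5} bounds the spin but does not prescribe the orientation. With one more hit, the entire state can be prescribed.

\begin{theorem}\label{thm3}
For any instants $t_1<t_2<t_3<t_4$, any state at $t_1^-$ can be steered to any state at $t_4^+$ by hits at these four instants. With hits at only three prescribed instants, the states reachable from a given state at a given time form a set of measure zero.
\end{theorem}

The proof uses two flights with many revolutions. For such flights, the root of \eqref{aim} can be chosen continuously.

\begin{lemma}\label{lem2}
Fix $\delta_k>0$, $P>0$ and $\sigma\in\{1,-1\}$. Let $|p|\le P$ and $|\vec f\cdot\vec f'|\ge0.9$. For every sufficiently large integer $n$, equation \eqref{aim} has a solution $s$ that depends continuously on $(\vec u,\vec f,\vec f',p)$ and satisfies
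\[
s=\sigma n\pi/\delta_k+O(1),\qquad |\vec u'-(-1)^n\vec u|\le2|\vec f'\cdot\vec u| .
\]
The lower bound on $n$ and the $O(1)$ term are uniform in these data.
\end{lemma}

\begin{proof}
Put $\omega\delta_k=n\pi+\xi$ with $|\xi|\le\pi/4$, and $s=\sigma(\omega^2-p^2)^{1/2}$. Equation \eqref{aim} becomes
\[
\vec f'\cdot\vec u+q(\xi)\tan\xi=0,\qquad q(\xi)=\vec f'\cdot(p\,\vec w+s\,\vec f)/\omega .
\]
As $n\to\infty$, $q\to\sigma\vec f\cdot\vec f'$ and $dq/d\xi\to0$ uniformly. For large $n$, the left side is thus strictly monotone and $|q|\ge0.8$. It changes sign, because $|\vec f'\cdot\vec u|<0.44$. Its unique root depends continuously on the data, and $|\vec u'-(-1)^n\vec u|\le|\xi|\le|\vec f'\cdot\vec u|/0.8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Three hits have nine inputs, and a smooth image of a nine-dimensional manifold has measure zero in the state space. This proves the second statement.

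For the first, let $\vec u_k=\vec u(t_k)$, and let $\vec\omega_k$ be the angular velocity after hit $k$. The initial state fixes $\vec u_1$ and the incoming angular velocity $\vec\omega_0$. The final state fixes $\vec u_4$ and $\vec\omega_4$.

\emph{Translation.} The boundary values of $\vec h$ and $\vec v$ prescribe $\sum\vec I_k$ and $\sum t_k\vec I_k$. Take $\vec I_1=M\vec f_1$ and $\vec I_4=-M\vec f_4$, where $M>0$ and the unit vectors $\vec f_1\perp\vec u_1$ and $\vec f_4\perp\vec u_4$ are to be chosen. The two sums have the required values when
\begin{equation}\label{I23}
\vec I_2=-M[(1+c)\vec f_1+b\vec f_4]+\vec a_2,\qquad
\vec I_3=M[c\vec f_1+(1+b)\vec f_4]+\vec a_3 .
\end{equation}
Here $b=\delta_3/\delta_2$, $c=\delta_1/\delta_2$, and $\vec a_2,\vec a_3$ depend only on the boundary data. We restrict attention to $\vec f_1\cdot\vec f_4\ge0.99$. For large $M$, all $|\vec I_k|\ge M/2$, and $-\vec I_2$ and $\vec I_3$ make angles less than $0.15$ with both $\vec f_1$ and $\vec f_4$.

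\emph{Rotation.} Let $\vec w_j=\vec f_j\times\vec u_j$ for $j=1,4$. Set
\[
\vec\omega_1=p_1\vec f_1-s_1\vec w_1,\quad p_1=\vec\omega_0\cdot\vec f_1,\qquad
\vec\omega_3=p_4\vec f_4-s_3\vec w_4,\quad p_4=\vec\omega_4\cdot\vec f_4 .
\]
Fix signs $\sigma_1,\sigma_3$ and a large integer $n$. Lemma \ref{lem2}, with the integer $2n$, gives $s_1=2\sigma_1n\pi/\delta_1+O(1)$ such that $\vec u_2\perp\vec I_2$. Applied backward in time from $t_4$, it gives $s_3=2\sigma_3n\pi/\delta_3+O(1)$ such that $\vec u_3\perp\vec I_3$. For this backward flight we use the integer $2n$ if $\vec u_1\cdot\vec u_4\ge0$, and $2n+1$ otherwise.

The points $\vec u_2$ and $\vec u_3$ then lie within $0.3$ of two unit vectors that are at most $\pi/2$ apart. They are therefore not antipodal. Join them along the shorter arc in time $\delta_2$. The resulting $\vec\omega_2$ is continuous in $(\vec f_1,\vec f_4)$, and $|\vec\omega_2|\le\pi/\delta_2$.

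All jumps in $\vec\omega$ are $O(n)$, uniformly in $M$. Take $M=\Lambda n$ with a sufficiently large constant $\Lambda$. The inequality in \eqref{join} then holds at all four hits for large $n$. The only conditions of \eqref{join} that remain are $(\vec\omega_1-\vec\omega_2)\cdot\vec I_2=0$ and $(\vec\omega_3-\vec\omega_2)\cdot\vec I_3=0$. By \eqref{I23}, they read
\begin{equation}\label{match}
\begin{aligned}
Mb\;\vec w_1\cdot\vec f_4&=\vec w_1\cdot\vec a_2-(p_1\vec f_1-\vec\omega_2)\cdot\vec I_2/s_1,\\
Mc\;\vec w_4\cdot\vec f_1&=-\vec w_4\cdot\vec a_3+(p_4\vec f_4-\vec\omega_2)\cdot\vec I_3/s_3 .
\end{aligned}
\end{equation}
The right sides are continuous in $(\vec f_1,\vec f_4)$ and bounded uniformly in $n$.

\emph{Solution of \eqref{match}.} We use a standard consequence of the Brouwer degree. If continuous maps into $\mathbb R^2$ converge uniformly, near a point of $\mathbb R^2$, to a smooth map with a nondegenerate zero at that point, then all but finitely many of them have a zero nearby.

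Suppose that $\vec u_4\ne\pm\vec u_1$, and let $\vec\nu$ be a unit vector normal to both. For small $\phi_1,\phi_4$, put
\[
\vec f_j=\vec\nu\cos\phi_j+(\vec\nu\times\vec u_j)\sin\phi_j,\qquad\text{so that}\qquad
\vec w_j=(\vec\nu\times\vec u_j)\cos\phi_j-\vec\nu\sin\phi_j .
\]
After division by $Mb$ and $Mc$, the system \eqref{match} converges uniformly to $\vec w_1\cdot\vec f_4=\vec w_4\cdot\vec f_1=0$. With $d=\vec u_1\cdot\vec u_4$, this limit is
\[
d\cos\phi_1\sin\phi_4-\sin\phi_1\cos\phi_4=0,\qquad d\sin\phi_1\cos\phi_4-\cos\phi_1\sin\phi_4=0 .
\]
The origin is a zero with Jacobian determinant $1-d^2>0$. Hence \eqref{match} has a solution for large $n$. The case $\vec u_4=\pm\vec u_1$ is treated in the Appendix.
\end{proof}

In particular, every motion of Theorem \ref{thm1}, and every steady motion of \cite{KKM}, can be joined exactly in four hits from every initial state.

\section{Special Cases}\label{sec7}

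\subsection{Rotationally Symmetric Juggling}

In the steady motions of \cite{KKM}, $\vec u_k$ and $\vec f_k$ are obtained by rotating $(\sin\beta^*,0,\cos\beta^*)$ and $(-\cos\beta^*,0,\sin\beta^*)$ about the vertical through $k\Delta\alpha^*$. The impulses have magnitude $mg\delta/\sin\beta^*$, and \eqref{EL} holds by reflection symmetry. Equations \eqref{jump} and \eqref{normal} give
\[
r^*=\frac{2J\theta\sin^2\!\beta^*\cos\beta^*\,(1-\cos\Delta\alpha^*)}{mg\delta^2\sin\theta},\qquad
\cos\theta=\cos^2\!\beta^*+\sin^2\!\beta^*\cos\Delta\alpha^* .
\]
For $m=0.1$ kg, $\ell=0.5$ m, $J=m\ell^2/12$, $\beta^*=\pi/3$, $\Delta\alpha^*=2\pi/3$ and $\delta=0.6$ s, this yields $r^*=0.0113$ m, the value found in \cite{KKM}.

These motions also give global controllability of the event-triggered model itself.

\begin{proposition}\label{prop2}
Fix $\beta^*\in(0,\pi/2)$. Let hits satisfying \eqref{hit} occur exactly when $\beta=\beta^*$, with $\dot\beta<0$ after each hit. Then any state with $\beta=\beta^*$ can be steered to any state with $\beta=\beta^*$ and $\dot\beta>0$ in at most twelve hits.
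\end{proposition}

\begin{proof}
We first fix the motion of $\vec u$. For ten flights, let it follow a steady motion with $\Delta\alpha^*=2\pi/3$. The target determines the last flight, which starts at some point of the circle $\beta=\beta^*$. If necessary, insert one flight that reaches this point across the convex cap $\beta\le\beta^*$. This fixes the instants of at most twelve hits. At hits other than $2,\dots,10$, choose any sufficiently large impulse parallel to the required jump in $\dot{\vec u}$.

At hits $2,\dots,10$, the jump is $\rho\vec f_k$ for a constant $\rho>0$. It is produced by $\vec I_k=\lambda_k\vec f_k$ and $r_k=J\rho/\lambda_k$, for any $|\lambda_k|\ge2J\rho/\ell$. The $\vec f_k$ take three linearly independent values, each at three equally spaced instants. The $\lambda_k$ can therefore give $\sum\vec I_k$ and $\sum t_k\vec I_k$ any prescribed values. Adding a large multiple of $(1,-2,1)$ to each triple preserves both sums and makes every $|\lambda_k|$ large enough.
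\end{proof}

\subsection{Paths with Bounded Changes of Height}

Suppose that the heights of consecutive waypoints differ by at most $Z$. By \eqref{ref}, $\vec I_k^*\cdot\vec e_z\ge m(g\delta-2Z/\delta)$, whatever the horizontal motion. Theorems \ref{thm1} and \ref{thm2} thus apply when, respectively,
\begin{equation}\label{level}
g\delta^2\ge2Z+\frac{2\pi J}{m\ell},\qquad g\delta^2\ge2Z+\frac{24\pi J}{m\ell}.
\end{equation}
Under the second condition, Corollary \ref{cor1} gives capture and tracking without any downward hit.

For a uniform stick and $Z=0$, the second condition is $\delta\ge\sqrt{2\pi\ell/g}$. For $\ell=0.5$ m, the two conditions hold when $\delta\ge0.17$ s and $\delta\ge0.57$ s. The time of flight used in \cite{KKM} is $0.6$ s.

\subsection{Paths That Cannot Be Juggled}

\begin{proposition}\label{prop3}
Let $\delta_k=\delta$ for all $k$, and let $\vec n_1,\vec n_2,\vec n_3$ be orthonormal. Consider a path whose impulses have a common magnitude $I$, $0<I<I_0/4$, and directions that repeat the sequence $\vec n_1,\vec n_1,\vec n_3,\vec n_2,\vec n_2,\vec n_3$. No juggling motion follows this path from any time onward.
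\end{proposition}

\begin{proof}
Suppose that one does, and number the hits of one cycle $1,\dots,6$. If hit 2 were omitted, \eqref{flight} would give the orientation $2\cos(\omega\delta)\,\vec u_2-\vec u_1$ at $t_3$, where $\omega$ is the angular speed in the first flight. This vector is normal to $\vec n_1$.

Hit 2 changes $\dot{\vec u}$ by less than $\kappa/4$, by \eqref{join}. The exponential map of the unit sphere is 1-Lipschitz. Hence the spherical distance from $\vec u_3$ to the great circle normal to $\vec n_1$ is less than $\kappa\delta/4=\pi/4$. Running time backward through hit 4 gives the same bound for the circle normal to $\vec n_2$. But $\vec u_3$ is normal to $\vec n_3$, so these two distances add up to $\pi/2$, a contradiction.
\end{proof}

If $\vec n_1+\vec n_2+\vec n_3=\sqrt3\,\vec e_z$ and $I=\sqrt3\,mg\delta$, the path can be taken periodic with $Z=0$. It cannot be juggled when $g\delta^2<\pi J/(2\sqrt3\,m\ell)$. For $Z=0$, the dependence on the physical parameters in \eqref{level} is therefore optimal.

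\section{Conclusions}\label{sec8}

Above an explicit impulse threshold, the center-of-mass of a slender stick can be juggled along every path available to a point mass. Such a path can be captured from any initial state and then tracked exactly, with bounded spin and finite preview. Below a smaller threshold of the same order, some paths are impossible. If impulses are unrestricted in size and sense, four hits at prescribed instants control the entire state.

The optimal constants remain unknown. The threshold for existence lies between $I_0/4$ and $I_0$, and the threshold for tracking by feedback lies between $I_0/4$ and $12I_0$. The feedback is in general discontinuous, and it stabilizes the center-of-mass rather than the orientation. The model neglects friction and the thickness of the stick, and collision-free motion of a handstick between hits has not been addressed.

\section*{Appendix - Parallel Initial and Final Orientations}

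We solve \eqref{match} when $\vec u_4=\pm\vec u_1$. Reversing both $\vec w_4$ and $s_3$ gives an equivalent system, and the sign $\sigma_3$ is free. We may therefore take $\vec w_4=\vec f_4\times\vec u_1$.

Parametrize the unit circle normal to $\vec u_1$ by $\vec f(\phi)$, oriented so that $d\vec f/d\phi=\vec w(\phi)=\vec f(\phi)\times\vec u_1$. Put $\vec f_1=\vec f(\phi)$ and $\vec f_4=\vec f(\phi+\chi/M)$. Then
\[
\vec w_1\cdot\vec f_4=\sin(\chi/M)=-\vec w_4\cdot\vec f_1 .
\]
By \eqref{I23}, the components of $\vec I_2$ and $\vec I_3$ along $\vec u_1$ are independent of $M$. Lemma \ref{lem2} then gives $\vec u_2,\vec u_3\to\vec u_1$ as $n\to\infty$, and hence $\vec\omega_2\to0$. With $E=1+b+c$, we also have $\vec I_2/M\to-E\vec f$ and $\vec I_3/M\to E\vec f$. Finally, $M/s_j\to\mu_j\triangleq\sigma_j\Lambda\delta_j/(2\pi)$ for $j=1,3$.

Thus \eqref{match} converges, uniformly for bounded $\chi$, to
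\begin{equation}\label{limit}
b\chi=\vec w\cdot\vec a_2+E\mu_1\,\vec f\cdot\vec\omega_0,\qquad
-c\chi=-\vec w\cdot\vec a_3+E\mu_3\,\vec f\cdot\vec\omega_4 .
\end{equation}
Eliminating $\chi$ leaves
\[
\Phi(\phi)\triangleq\vec w\cdot(c\vec a_2-b\vec a_3)+E\,\vec f\cdot(c\mu_1\vec\omega_0+b\mu_3\vec\omega_4)=0 .
\]
The function $\Phi$ is a linear combination of $\cos\phi$ and $\sin\phi$. If it is not identically zero for some choice of $\sigma_1,\sigma_3$, it has a simple zero. Then \eqref{limit} has a nondegenerate zero, and \eqref{match} has a solution for large $n$.

Otherwise, $\Phi\equiv0$ for all four choices of signs. Since $\vec\omega_0$ and $\vec\omega_4$ are normal to $\vec u_1$, this forces $\vec\omega_0=\vec\omega_4=0$ and $\vec w\cdot(c\vec a_2-b\vec a_3)\equiv0$. Take $\chi=0$, and choose $\phi$ so that $\vec w\cdot\vec a_2=0$. Then $\vec w\cdot\vec a_3=0$ and $p_1=p_4=0$. The vectors $\vec u_2,\vec u_3,\vec I_2,\vec I_3$ are all normal to $\vec w$, and $\vec\omega_2$ is a multiple of $\vec w$. Every term of \eqref{match} therefore vanishes. This completes the proof of Theorem \ref{thm3}.

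\end{document}
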